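# Threshold Rectification for Robust Constrained Reinforcement Learning with a Quadratic Smoothed Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust constrained reinforcement learning (RL) can have a non-zero duality gap, and the rectified policy optimization method of Ma et al. (2025) is guaranteed to converge only up to an error linear in the diameter of the uncertainty set. We ask whether this linear error is typical. We fix an arbitrary instance with a Slater margin and perturb its objective reward by Gaussian noise of size $\sigma$. Suppose the uncertainty set has Hellinger radius $h$ and every state has visitation probability at most $p_{\max}$. We show that the duality gap is then $\widetilde O(h^2/\sigma+h\sqrt{p_{\max}})$ with high probability. The bound is polylogarithmic in the number of states and requires no rectangularity. For KL and $\chi^2$ balls of radius $\rho\ge p_{\max}$, it lowers the error from $\sqrt\rho$ to $\rho/\sigma$. An exactly feasible stationary policy with this accuracy, even against history-dependent competitors, is found by logarithmically many rounds of nominal planning and robust evaluation. We also prove that the rate $\rho/\sigma$ is tight up to logarithms, both for the duality gap and, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for efficient algorithms that output stationary policies.

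## 1 Introduction

A policy trained in a simulator often has to respect safety limits in an environment that differs slightly from the simulator. Robust constrained RL models this task by maximizing one worst-case return subject to lower bounds on others. Ma et al. (2025) gave a two-state example in which strong duality fails. They also proposed a primal algorithm, RRPO, whose optimality and feasibility guarantees both contain an error $O(c)$, where $c$ is the total variation diameter of the uncertainty set.

This error has the same order as the effect of the uncertainty itself. As Ma et al. point out, a method that ignores the uncertainty should satisfy the same bound. For a KL ball of radius $\rho$, the diameter is usually of order $\sqrt\rho$. The error also cannot simply be removed, because approximating the best stationary policy is NP-hard (Kitamura et al., 2026).

Counterexamples and reductions, however, use carefully chosen rewards. In applications the state space is large and the rewards come from noisy measurements. This suggests a first question.

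> ***Q1:** Is the duality gap still linear in the size of the uncertainty set when the state space is large and the reward is slightly noisy?*

We show that it becomes **quadratic**, provided that size is measured in Hellinger distance. In total variation distance it can remain linear. A small gap does not by itself produce a good policy, so there is a second question.

> ***Q2:** Can an efficient algorithm attain this quadratic error while satisfying the worst-case constraints exactly?*

It can, by planning in the nominal model and repeatedly correcting the thresholds. Our contributions are as follows.

1. **Lower Bounds That Survive Noise.** In Section 3, we construct instances with KL or $\chi^2$ balls and one constraint whose duality gap is $\Omega(\rho/\nu)$ after every reward perturbation of size $\nu\ge\sqrt\rho$, for $\nu$ up to a constant. We also show that optimizing over stationary policies to this accuracy remains NP-hard.

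2. **A Matching Upper Bound.** In Section 4, we prove that the smoothed duality gap is $\widetilde O(h^2/\sigma+h\sqrt{p_{\max}})$ for every compact uncertainty set. The same quantity bounds the advantage of history-dependent policies over stationary ones.

3. **Proposed Algorithm: Threshold Rectification.** For any number of constraints, logarithmically many nominal linear programs give an exactly feasible stationary policy that attains the upper bound. The algorithm accesses the uncertainty set only through approximate robust evaluation of the constraints.

### 1.1 Related Work

**Robust Constrained RL.** Wang et al. (2022) study a primal-dual method, and Zhang et al. (2024) obtain strong duality over mixtures of policies. The global guarantee of Kitamura et al. (2025) was withdrawn in an erratum, and Kitamura et al. (2026) prove NP-hardness even for $(s,a)$-rectangular sets. Ganguly et al. (2025) prove convergence assuming that one policy minimizes their surrogate objective at all states simultaneously. Ganguly and Ghosh (2025) augment the state with a budget and compare with policies that meet the constraint along every trajectory. The closest result to ours is the $O(c)$ guarantee of Ma et al. (2025). We know of no earlier smoothed analysis of this problem.

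**Smoothed Analysis and Action Gaps.** The perturbation model is due to Spielman and Teng (2004). For deterministic games, Loff and Skomra (2024) show that noise makes all reduced costs inverse-polynomially large. Such a statement would help here only if $h$ were inverse-polynomial in the number of states, so we allow many near-ties and bound their total effect. Our device of conditioning on the optimal basis comes from Dyer et al. (1986). Farahmand (2011) showed that rare near-ties turn first-order value errors into higher-order losses. The term involving $p_{\max}$ resembles the Shapley–Folkman estimates of Aubin and Ekeland (1976).

**Small Uncertainty Sets and Constraint Tightening.** Worst-case expectations over small divergence balls have a variance expansion (Lam, 2016; Namkoong and Duchi, 2017), which we use in the lower bound. Gotoh et al. (2021) expand robust solutions around nominal ones in smooth problems. Our problem is neither smooth nor concave. Alternating between nominal optimization and constraint tightening is an established engineering method (Du and Chen, 2004; Petsagkourakis et al., 2022). Our contribution is its global guarantee.

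## 2 Preliminaries and Problem Formulation

### 2.1 Robust Constrained MDPs

The state space $\mathcal S$ is finite and each state has at most $A$ actions. The initial distribution is $\mu$, the discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. The uncertainty set $\mathcal P$ is a compact set of kernels containing a nominal kernel $\bar P$. We write $\Pi$ for the stationary randomized policies and $\Pi_{\rm hist}$ for the history-dependent ones.

For rewards $r_0,\dots,r_I$ with $I\ge1$, define
$$
V_i^{\pi,P}:=\mathbb E_{\mu,\pi,P}\sum_{t\ge0}\gamma^tr_i(s_t,a_t),\qquad V_i^\pi:=\min_{P\in\mathcal P}V_i^{\pi,P},\qquad \bar V_i^\pi:=V_i^{\pi,\bar P}.
$$
We call $R_i(\pi):=\bar V_i^\pi-V_i^\pi\ge0$ the *robustness penalty*. The problem is
$$
V^*:=\max_{\pi\in\Pi}\ V_0^\pi\quad\text{s.t.}\quad V_i^\pi\ge d_i,\quad i=1,\dots,I. \tag{1}
$$
A policy is *$\varepsilon$-optimal* if $V_0^\pi\ge V^*-\varepsilon$ and $V_i^\pi\ge d_i-\varepsilon$ for all $i\ge1$. The problem has *Slater margin* $\zeta$ if some $\pi\in\Pi$ satisfies $V_i^\pi\ge d_i+\zeta$ for all $i\ge1$.

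### 2.2 Duality Gap and Instance Parameters

**Definition 2.1 (Duality gap).** Let $\mathcal L(\pi,\lambda):=V_0^\pi+\sum_{i\ge1}\lambda_i(V_i^\pi-d_i)$. The duality gap is
$$
\mathscr D:=\inf_{\lambda\ge0}\max_{\pi\in\Pi}\mathcal L(\pi,\lambda)-V^*.
$$
Ma et al. (2025) use the opposite sign. With ours, weak duality reads $\mathscr D\ge0$.

**Definition 2.2 (Hellinger radius).** The set $\mathcal P$ has Hellinger radius $h\in(0,1]$ if
$$
\sum_{s'}\Big(\sqrt{P(s'|s,a)}-\sqrt{\bar P(s'|s,a)}\Big)^2\le h^2\qquad\text{for all }P\in\mathcal P\text{ and all }(s,a).
$$

The total variation diameter then satisfies $c\le2h$. By *$\chi^2$ balls* and *KL balls* of radius $\rho$, we mean the $(s,a)$-rectangular sets in which every row $p$ satisfies $\chi^2(p\|\bar p)\le\rho$ and $2\,\mathrm{KL}(p\|\bar p)\le\rho$, respectively, where $\bar p$ is the nominal row. Both have Hellinger radius $\sqrt\rho$.

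Finally, the largest nominal visitation probability is
$$
p_{\max}:=\max_{\pi\in\Pi,\ s\in\mathcal S}\ (1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\mu,\pi,\bar P}(s_t=s).
$$
It is at most the largest entry of $\mu$ and $\bar P$. In particular, it is small for fine discretizations of systems with bounded initial and transition densities.

## 3 Reward Noise Cannot Remove a Quadratic Gap

We first determine how much one can hope for. A *$\nu$-perturbation* of an instance changes each entry of $r_0$ by at most $\nu$.

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ such that the following holds for all $0<\sqrt\rho\le\nu\le\kappa$, for both $\chi^2$ and KL balls of radius $\rho$.*

*(a) There is an instance with $O(1/\rho)$ states for which every $\nu$-perturbation has $\mathscr D\ge\kappa\rho/\nu$.*

*(b) For rational $\rho$ and $\nu$, inputs of an NP-hard promise problem can be mapped to instances in time polynomial in the input length and $1/\rho$. The answer can be read off in polynomial time from any stationary $(\kappa\rho/\nu)$-optimal policy of any $\nu$-perturbation.*

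*All these instances have $\gamma=1/2$, $I=1$, $A=2$, unperturbed rewards in $[-1,1]$, Slater margin $1/8$, and $p_{\max}\le\rho$.*

We give the construction and its main idea here. The proof is in Appendix A.

### 3.1 Construction of the Hard Instances

Let $G$ be a graph with $n$ vertices, edge set $\mathsf E$, maximum degree at most three, and vertex tags $t_v\in\{0,1\}$. For a small absolute rational constant $\alpha$, set
$$
\beta:=\frac{\nu}{\alpha^2},\qquad m:=\frac{\rho}{\rho+\beta^2},\qquad N:=\lceil1/\rho\rceil,\qquad w:=\Big(1+\frac{2m|\mathsf E|}{n}\Big)^{-1}.
$$
For each index $j\in\{1,\dots,N\}$, there is a source, a sink, a state $(v,j)$ for each vertex, and a state $(e,j)$ for each edge.

| State | Action | Reward $(r_0,r_1)$ | Nominal successor |
|---|---|---|---|
| source $j$ | default | $(0,0)$ | sink $j$ with probability $1-m$, otherwise a uniform vertex state |
| source $j$ | pay | $(-1,\frac12)$ | as for default |
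| $(e,j)$ | an endpoint $v\in e$ | $(t_v,-t_v)$ | $(v,j')$ with $j'$ uniform |
| $(v,j)$ | $y\in\{0,1\}$ | $(-\frac12+\alpha(1-\beta)y,\ \frac12-\alpha y)$ | sink $j$ |
| sink $j$ | one action | $(0,0)$ | sink $j$ |

The initial distribution gives mass $w/N$ to each source and $2wm/(nN)$ to each edge state.

### 3.2 Analysis of the Hard Instances

Vertex states are bad for the objective and good for the constraint. At the sources, the objective's adversary therefore increases the flow to them by a factor of about $1+\beta$, while the constraint's adversary multiplies it by about $1-\beta$. As a result, playing $y=1$ increases $V_0+V_1$ on flow that comes from sources and decreases it on flow that comes from edges.

A stationary policy cannot distinguish the two flows. It should play $y=1$ only at vertices that no edge selects, and these form an independent set. The gain is of order $m\beta\asymp\rho/\nu$. It exceeds the effect $m\nu$ of the perturbation because $\beta$ is a large multiple of $\nu$.

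**Implications.** Taking $\nu=\sqrt\rho$ and no perturbation shows that the order of the $O(c)$ error of RRPO cannot be improved by a polynomial-time algorithm with stationary output, unless $\mathsf P=\mathsf{NP}$.

Gaussian noise of size $\sigma$ is, with high probability, a $\nu$-perturbation for $\nu=O(\sigma\sqrt{\log|\mathcal S|})$. Hence, for $\sqrt\rho\le\sigma\lesssim1/\sqrt{\log|\mathcal S|}$, the smoothed gap can be $\widetilde\Omega(\rho/\sigma)$. A reduction can sample the noise itself. The same lower bound therefore holds for the error of polynomial-time algorithms with stationary output, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 4 Solving Smoothed Robust Constrained RL

### 4.1 Algorithm Design

For thresholds $b\in\mathbb R^I$, the nominal constrained MDP is a linear program over occupancy measures (Altman, 1999):
$$
\begin{aligned}
\mathrm{LP}(b):\quad\max_{q,z\ge0}\ \langle r_0,q\rangle\quad\text{s.t.}\quad&\sum_aq(s,a)-\gamma\sum_{s',a'}\bar P(s|s',a')q(s',a')=\mu(s)\quad(s\in\mathcal S),\\
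&\langle r_i,q\rangle-z_i=b_i\quad(i=1,\dots,I).
\end{aligned}
$$
We take an optimal basis, resolving degeneracy by the usual lexicographic rule (Lemma B.2). Its basic solution $q$ defines the policy $\pi_b(a|s)\propto q(s,a)$, whose nominal occupancy measure is $q$. At a state of zero mass, $\pi_b$ plays the first basic action.

The robust constraint $V_i^\pi\ge d_i$ is the same as $\bar V_i^\pi\ge d_i+R_i(\pi)$. The algorithm substitutes the penalty of the previous policy on the right-hand side.

> **Algorithm 1: Threshold Rectification**
>
> **Input:** accuracy $\epsilon>0$. Set $b^0=d$. For $k=0,1,2,\dots$:
>
> 1. **Nominal planning.** Solve $\mathrm{LP}(b^k)$ and set $\pi_k=\pi_{b^k}$.
> 2. **Robust evaluation.** For $i=1,\dots,I$, compute $\hat R_i\in\epsilon\mathbb Z_{\ge0}$ with $|\hat R_i-R_i(\pi_k)|\le\epsilon$.
> 3. **Rectification.** Set $b_i^{k+1}=d_i+\hat R_i+8\epsilon$.
> 4. **Stopping.** If $\|b^{k+1}-b^k\|_\infty\le7\epsilon$, return $\pi_{\rm out}=\pi_k$.

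Step 2 can use any robust evaluator of accuracy $\epsilon/2$, followed by rounding. For $(s,a)$-rectangular sets, robust value iteration is one choice (Iyengar, 2005).

### 4.2 Handling the Worst-Case Kernel

The penalties are usually of order $h$, and the algorithm makes no attempt to reduce them. We must therefore exclude competitors that have almost the same nominal values and much smaller penalties.

Let $\lambda$ be the multiplier of $\mathrm{LP}(b)$, put $\lambda_0=1$, and define the nominal regret
$$
\mathrm{Reg}_b(\pi'):=\sum_{i=0}^I\lambda_i\big(\bar V_i^{\pi_b}-\bar V_i^{\pi'}\big)\ge0.
$$
Our main estimate is that, with high probability,
$$
R_i(\pi_b)-R_i(\pi')\le\frac{\mathrm{Reg}_b(\pi')}{4\Lambda}+\epsilon\qquad\text{for all }\pi'\in\Pi_{\rm hist}\text{ and }0\le i\le I. \tag{2}
$$
Here $\Lambda$ bounds $\sum_i\lambda_i$, and $\epsilon$ is of order $h^2/\sigma+h\sqrt{p_{\max}}$.

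The reason is that the worst-case kernel of $\pi_b$ depends only on the rewards of actions that $\pi_b$ plays. Near-ties depend on the rewards of the other actions, so this kernel cannot concentrate on them. Suppose that deviating from $\pi_b$ after some history saves a penalty $u$. The deviation is worthwhile only if its nominal cost is $O(u)$, which has probability $\widetilde O(u/\sigma)$. Its expected net gain is thus $\widetilde O(u^2/\sigma)$, and the mean square of $u$ is controlled by $h^2$.

### 4.3 Global Guarantees

**Assumption 4.1 (Smoothed objective).** We have $r_0=\bar r_0+\sigma\xi$, where $\sigma\in(0,1]$ and the $\xi(s,a)$ are independent standard Gaussians. All other data are fixed before $\xi$ is drawn, and $\bar r_0,r_1,\dots,r_I$ take values in $[-1,1]$.

The noise is drawn once and is part of the instance. Policies and worst-case kernels may depend on it, and all values refer to the perturbed reward.

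**Assumption 4.2 (Radius and margin).** The set $\mathcal P$ has Hellinger radius $h$, and problem (1) has Slater margin $\zeta\in(0,H]$.

We state a simplified form of the main result. Here $\widetilde O$ hides factors polylogarithmic in $|\mathcal S|$, $A$, $H$, $1/h$ and $1/\delta$. Explicit constants are given in Appendix B.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for each $\delta\in(0,1)$ there is a deterministic quantity*
$$
\mathcal E=\widetilde O\left(\frac{AH^6}{\zeta^2}\cdot\frac{h^2}{\sigma}+\frac{IH^{7/2}}{\zeta}\cdot h\sqrt{p_{\max}}\right)
$$
*such that the following hold with probability at least $1-\delta$.*

*(a) The duality gap satisfies $\mathscr D\le\mathcal E$.*

*(b) Choose $\epsilon$ by (7), and suppose $\epsilon\le\zeta/36$; otherwise the bound in (a) is trivial. Then Algorithm 1 stops after $O(\log(H/h))$ rounds. Its output satisfies $V_i^{\pi_{\rm out}}\ge d_i$ for all $i\ge1$, and*
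$$
V_0^{\pi_{\rm out}}\ge V_0^{\pi'}-\mathcal E\qquad\text{for every feasible }\pi'\in\Pi_{\rm hist}.
$$

### 4.4 Discussion

**Divergence balls.** Fix $A$, $H$, $I$ and $\zeta$, and consider KL or $\chi^2$ balls with $p_{\max}\le\rho$. Then $\mathcal E=\widetilde O(\rho/\sigma)$, which matches Section 3. The largest possible smoothed gap is therefore $\widetilde\Theta(\rho/\sigma)$ for $\sqrt\rho\le\sigma\lesssim1/\sqrt{\log|\mathcal S|}$.

**Necessity of the parameters.** Appendix A.3 establishes three further facts. The Hellinger radius cannot be replaced by the total variation diameter. The gap must depend on $p_{\max}$, because the example of Ma et al. (2025) is stable under small noise. Finally, the term $h\sqrt{p_{\max}}$ is attained in the comparison with history-dependent policies.

**Comparison with Ma et al. (2025).** RRPO is model-free and its guarantee covers every reward. It takes $O(\varepsilon^{-2})$ iterations to bring suboptimality and constraint violation down to $\varepsilon+O(c)$. Algorithm 1 needs the nominal kernel and a Slater margin, and its guarantee covers most rewards near any given one. In return, it has no constraint violation, takes logarithmically many rounds, and has a second-order error when $p_{\max}\le h^2$. It also needs no lower bound on visitation probabilities.

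## 5 Conclusion

On diffuse state spaces, a small amount of reward noise reduces the duality gap of robust constrained RL from first to second order in the Hellinger radius. Rectifying the thresholds of a nominal planner attains this accuracy, and a gap and a computational barrier of the same order can remain. We have not optimized the dependence on the horizon or the number of actions. It would also be useful to know how much independence the noise needs, for example when rewards are linear in a feature map.

## A Proof of Theorem 3.1

### A.1 Supporting Lemmas

The first lemma is a non-asymptotic form of the known variance expansion. We include a proof to fix the remainder.

**Lemma A.1.** *Let $\mathcal B$ be the $\chi^2$ or KL ball of radius $\rho$ around $\bar p$. Suppose $f$ has standard deviation $v$ under $\bar p$, and let $o=\max f-\min f$. Then*
$$
\Big|\,\bar pf-\min_{p\in\mathcal B}pf-\sqrt\rho\,v\,\Big|\le\rho\,o.
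$$

*Proof.* The case $v=0$ is immediate. Otherwise, put $k=\sqrt\rho\,o/v$, $t=\sqrt\rho/(v(1+k))$ and $u=-t(f-\bar pf)$. Then $|u|\le k/(1+k)$ and $\mathbb E_{\bar p}u^2=\rho/(1+k)^2$.

For $u\ge-1$ we have $(1+u)\log(1+u)-u\le\frac12u^2(1+|u|)$. Hence the distribution $(1+u)\bar p$ belongs to both balls. It lowers the mean of $f$ by $\sqrt\rho\,v/(1+k)\ge\sqrt\rho\,v-\rho o$.

Conversely, Cauchy–Schwarz gives $\bar pf-pf\le\sqrt\rho\,v$ on the $\chi^2$ ball. On the KL ball, the Donsker–Varadhan inequality and Bernstein's moment bound give
$$
\bar pf-pf\le\frac{\rho/2+\log\mathbb E_{\bar p}e^{u}}{t}\le\frac{\rho}{2t}+\frac{tv^2}{2(1-to)}=\sqrt\rho\,v+\frac{\rho o}{2}.\qquad\square
$$

**Lemma A.2 (Berman and Karpinski, 1999).** *There is $\varepsilon_0>0$ for which the following is NP-hard. Given an $n$-vertex graph of maximum degree three and an integer $k\le n$, distinguish whether its independence number $\mathrm{mis}(G)$ is at least $k$ or at most $k-\varepsilon_0n$.*

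### A.2 The Proof of the Lower Bounds

The proof has three parts: the robust values, the duality gap, and the hardness reduction. All constants in $O(\cdot)$ are absolute and independent of $\alpha$, which is fixed last.

**1. Evaluate the robust values.** Put $\Gamma:=wm\beta\alpha/2$ and $\kappa:=\alpha^4/8$. From $\sqrt\rho\le\nu\le\kappa$ we obtain
$$
\beta\le\alpha^2,\qquad m\le\alpha^4,\qquad w\ge\tfrac12,\qquad\sqrt{\rho m(1-m)}=m\beta,\qquad\rho\le2m\beta^2.
$$
Consequently,
$$
\rho+m\sqrt\rho+m\nu=O(\alpha\Gamma),\qquad\alpha\Gamma\ge\kappa\rho/\nu. \tag{3}
$$
Under the nominal kernel and any policy, the index $j$ is uniform at every time. Thus $p_{\max}\le1/N\le\rho$.

Fix a $\nu$-perturbation and a stationary policy. Averaging over $j$, let $z$ be the probability of paying, $y_v$ the probability of action $1$ at $v$, and $x_{e,v}$ the probability that $e$ selects $v$. Define
$$
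X_v:=\sum_{e\ni v}x_{e,v},\qquad\bar y:=\frac1n\sum_vy_v,\qquad\Psi:=\frac1n\sum_vy_v(1-2X_v).
$$

We apply the robust Bellman equation (Iyengar, 2005). Only the source rows and edge rows are uncertain, because a ball around a point mass is a singleton.

Consider a row of source $j$ and either reward. Let $F$ be the value at a uniform vertex state minus the value at sink $j$. The table in Section 3.1 gives $|\mathbb EF|=\frac12-\alpha\bar y+O(\alpha^2)$ and $\operatorname{Var}F=O(\alpha^2)$. The variance of the value function under the whole row is $m(1-m)(\mathbb EF)^2+m\operatorname{Var}F$. By Lemma A.1 and (3), the adversary lowers the mean under this row by
$$
m\beta\big(\tfrac12-\alpha\bar y\big)+O(\alpha\Gamma).
$$
At an edge row, it lowers the mean by $O(\sqrt\rho)$. Edge states have total initial mass $O(m)$, so these rows contribute $O(\alpha\Gamma)$. Therefore
$$
V_1^\pi=\frac{wz}{2}+\frac{wm}{2}(1-\beta)\big(\tfrac12-\alpha\bar y\big)+\frac{wm}{n}\sum_vX_v\big(\tfrac12-\alpha y_v-2t_v\big)+O(\alpha\Gamma). \tag{4}
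$$

We next add $V_0^\pi$. The perturbations of the default actions, and of sinks entered directly from sources, contribute a policy-independent constant to the nominal value. Those of edge states, vertex states and the sinks that follow them contribute $O(m\nu)$. The unperturbed rewards $r_0+r_1$ equal $0$ at edges and $-\alpha\beta y$ at vertices.

The vertex rewards thus contribute $-\frac\Gamma n\sum_vy_v(1+2X_v)$. Up to $O(\alpha\Gamma)$, the two adversaries at the sources contribute a constant plus $2\Gamma\bar y$. Altogether,
$$
V_0^\pi+V_1^\pi=K-\mathrm{pay}(\pi)+\Gamma\Psi+O(\alpha\Gamma). \tag{5}
$$
Here $K$ does not depend on $\pi$, and $\mathrm{pay}(\pi)$ is the net loss from paying. It satisfies $\mathrm{pay}(\pi)\ge wz(\frac12-2\nu)\ge wz/4$ and vanishes when $z=0$.

The thresholds chosen below satisfy $|d_1|=O(m)$. By (4), a policy with $z=1$ then has margin $w/2-O(m)\ge1/8$.

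**2. Evaluate the duality gap.** Let $G$ be a single edge $\{u,v\}$ with $t_u=1$ and $t_v=0$. Set $d_1=0$ and write $x=X_u$. Then
$$
V_1^\pi=\frac{wz}{2}+wm\big(\tfrac12-x\big)+O(\alpha m),\qquad\Psi=(y_u-y_v)\big(\tfrac12-x\big). \tag{6}
$$

Consider the two policies with $z=0$ and $(x,y_u,y_v)$ equal to $(0,1,0)$ and $(1,0,1)$. Both have $\Psi=\frac12$, and their constraint values have opposite signs. Some convex combination of their value vectors therefore has constraint value zero. By (5), its objective value is at least $K+\Gamma/2-O(\alpha\Gamma)$. For every $\lambda$, one of the two policies has a Lagrangian at least this large, so this quantity bounds the dual value from below.

Now let $\pi$ be any feasible stationary policy, so that $V_1^\pi\ge0$. By (6),
$$
\Gamma\Psi\le\frac{\alpha\beta}{2}\,wm\big|\tfrac12-x\big|\le\frac{\alpha\beta}{2}\Big(V_1^\pi+\frac{wz}{2}\Big)+O(\alpha\Gamma)\le V_1^\pi+\mathrm{pay}(\pi)+O(\alpha\Gamma).
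$$
Substituting into (5) gives $V_0^\pi\le K+O(\alpha\Gamma)$. For small $\alpha$, we conclude that $\mathscr D\ge\Gamma/4\ge\kappa\rho/\nu$. This proves (a).

**3. Prove hardness.** Take $(G,k)$ from Lemma A.2 and set all tags to zero. The function $\Psi$ is affine in each $y_v$ and in each edge's distribution separately, so it is maximized at a deterministic choice. There, only vertices with $X_v=0$ contribute positively, and they form an independent set. Hence every stationary policy satisfies $\Psi\le\mathrm{mis}(G)/n$.

Let $C$ be an absolute integer such that the errors in (4) and (5) are at most $C\alpha\Gamma$. Set
$$
d_1:=\frac{wm}{2}\Big[(1-\beta)\Big(\frac12-\frac{\alpha k}{n}\Big)+\frac{|\mathsf E|}{n}\Big]-C\alpha\Gamma.
$$
Suppose $G$ has an independent set of size $k$. Consider the policy that plays $y=1$ exactly on this set, sends every edge to an endpoint outside it, and never pays. By (4), it has $d_1\le V_1^\pi\le d_1+2C\alpha\Gamma$. By (5),
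$$
V^*\ge K-d_1+\Gamma(k/n-3C\alpha).
$$
Any stationary $(\kappa\rho/\nu)$-optimal policy has $V_0^\pi+V_1^\pi\ge V^*+d_1-2\alpha\Gamma$, by (3). A second application of (5) shows that it satisfies
$$
\Psi\ge k/n-(4C+2)\alpha>k/n-\varepsilon_0
$$
for small $\alpha$.

If instead $\mathrm{mis}(G)\le k-\varepsilon_0n$, every stationary policy has $\Psi\le k/n-\varepsilon_0$. Since $\Psi$ is computed directly from the policy, this proves (b). $\square$

### A.3 The Roles of $c$ and $p_{\max}$

**Total variation cannot replace Hellinger distance.** Remove the uncertainty from the edge rows. The proof above still applies. An indicator function has variance at most $m$ under a source row, so Lemma A.1 gives $c\le2(\sqrt{\rho m}+\rho)=O(\rho/\nu)$. The gap is therefore $\Omega(c)$, even under perturbations of the constant size $\nu=\kappa$.

**The gap must depend on $p_{\max}$.** In the example of Ma et al. (2025), the policy plays the uncertain action with probability $x$, and that action stays in the initial state with probability $p\in[p_-,p_+]$. Take $\gamma=\frac12$ and $p_\pm=\frac12\pm\Theta(h)$. The constraint value is proportional to $\phi=x/(1+\gamma(1-p_+)x)$. After any perturbation of sufficiently small constant size, the best objective value for a given $x$ is
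$$
k_1-\frac{k_2\,\phi}{1+\gamma(p_+-p_-)\phi},\qquad k_2=\Theta(1).
$$
This function of $\phi$ is decreasing and convex, with curvature $\Theta(h)$. A threshold in the middle of the attainable range thus has gap $\Theta(h)$.

**History can gain $h\sqrt{p_{\max}}$.** Fix $m,\beta\in(0,\frac12]$. Keep $\lceil1/m\rceil$ sources and sinks, and replace all other states by one state $v$. It has rewards $(-\frac12+\frac y4,\frac12-\frac y4)$ and leads to a uniform sink. Give the sources total initial mass $w=(1+m/2)^{-1}$ and give $v$ mass $wm/2$. The only uncertainty is that the probability of moving from a source to $v$ lies in $[m(1-\beta),m(1+\beta)]$. Then $p_{\max}=\Theta(m)$ and $h=\Theta(\beta\sqrt m)$.

Under any $0.01$-perturbation, the objective's adversary picks the upper endpoint and the constraint's adversary picks the lower one. In units of $wm/2$, the discounted mass at $v$ is $1$ at time $0$ and $1\pm\beta$ at time $1$. Let $d_1$ be the constraint value of the policy that never pays and plays $y=1$ only at time $1$.

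For a stationary policy, a unit of constraint costs at least $1.96$ through paying and earns at most $1.8$ at $v$. The best stationary policy therefore never pays and has $y=(1-\beta)/(2-\beta)$. Its objective is smaller by
$$
\Omega(m)\Big[1+\beta-\frac{(1-\beta)(2+\beta)}{2-\beta}\Big]=\Omega(m\beta)=\Omega(h\sqrt{p_{\max}}).
$$

## B Proof of Theorem 4.3

### B.1 Constants

Assumptions 4.1 and 4.2 hold throughout this appendix. Define
$$
L_1:=\sqrt{2\log\frac{4|\mathcal S|A}{\delta}},\qquad L_2:=\log\frac{4H}{h^2\delta},\qquad M:=1+\sigma L_1,\qquad\Lambda:=1+\frac{4MH}{\zeta},
$$
$$
\epsilon:=258\,\Lambda AM^2H^4(L_1+1)\frac{h^2}{\sigma}+16\,IMH^{5/2}L_2\,h\sqrt{p_{\max}}. \tag{7}
$$
The proofs also apply to any larger deterministic $\epsilon$, so the algorithm only needs an upper bound on $p_{\max}$.

Let $\Omega_0$ be the event $\|\xi\|_\infty\le L_1$. It has probability at least $1-\delta/2$, and on it all rewards are bounded by $M$ in absolute value.

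### B.2 Supporting Lemmas

The first lemma is the Hellinger form of the simulation lemma.

**Lemma B.1.** *Fix an initial distribution, a policy in $\Pi_{\rm hist}$, and $P\in\mathcal P$. The laws of the history up to time $t$ under $P$ and $\bar P$ have squared Hellinger distance at most $th^2$. For a reward $r$, the two values differ by at most $2\|r\|_\infty H^{3/2}h$.*

*Proof.* Each transition multiplies the affinity $\sum\sqrt{pp'}$ of the two laws by at least $1-h^2/2$, and each action choice preserves it. The squared distance is therefore at most $2-2(1-h^2/2)^t\le th^2$. By Cauchy–Schwarz, the $\ell_1$ distance is at most $2h\sqrt t$. Finally,
$$
\sum_t\gamma^t\sqrt t\le\Big(\sum_t\gamma^t\Big)^{1/2}\Big(\sum_tt\gamma^t\Big)^{1/2}\le H^{3/2}.\qquad\square
$$

Next we describe the optimal basis. A basis $B$ of $\mathrm{LP}(b)$ consists of $|\mathcal S|+I$ linearly independent columns. It determines dual variables $(W,\lambda)$ and reduced costs
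$$
\Delta(s,a):=W(s)-\gamma\sum_{s'}\bar P(s'|s,a)W(s')-r_0(s,a)-\sum_{i\ge1}\lambda_ir_i(s,a)
$$
through the equations $\Delta(s,a)=0$ for basic $q(s,a)$ and $\lambda_i=0$ for basic $z_i$. In particular, $(W,\lambda)$ depends on $\xi$ only through its basic coordinates $\xi_B$.

Call $B$ *admissible* if it is feasible after $(\iota,\iota^2,\dots,\iota^{|\mathcal S|+I})$ is added to the right-hand side, for all sufficiently small $\iota>0$. Admissibility does not depend on $\xi$. Call an admissible basis *optimal* if $\lambda\ge0$ and $\Delta\ge0$. This is the basis used to define $\pi_b$.

**Lemma B.2.** *Fix $b$ with $d_i\le b_i\le d_i+\zeta/2$. Almost surely, exactly one admissible basis is optimal, and its basic solution solves $\mathrm{LP}(b)$. Moreover:*

*(a) Every state has a basic action, and at most $I$ states have more than one.*

*(b) If $\pi'\in\Pi_{\rm hist}$ has nominal occupancy measure $q'$, then $\mathrm{Reg}_b(\pi')=\langle q',\Delta\rangle$.*

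*(c) If $i\ge1$ and $\lambda_i>0$, then $\bar V_i^{\pi_b}=b_i$. On $\Omega_0$, we have $\sum_{i=0}^I\lambda_i\le\Lambda$.*

*Proof.* For small $\iota$, the perturbed program is bounded, and it is feasible by the Slater margin. Every basic variable is a non-zero polynomial in $\iota$. Thus, for small $\iota$, the feasible bases are exactly the admissible ones, and all are non-degenerate. Distinct vertices have distinct $q$-components, so the optimal vertex and its basis are almost surely unique. Letting $\iota\to0$ preserves primal and dual feasibility.

Each perturbed flow equation has a positive right-hand side, which forces a basic action at its state. There are only $I$ further basic columns. This proves (a).

The flow equations give $\langle q',\Delta\rangle=\langle\mu,W\rangle-\sum_{i=0}^I\lambda_i\bar V_i^{\pi'}$. This expression vanishes for $\pi'=\pi_b$, which proves (b).

The first claim in (c) is complementary slackness. For the Slater policy $\pi^\circ$, it gives
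$$
0\le\mathrm{Reg}_b(\pi^\circ)\le2MH-\frac\zeta2\sum_{i\ge1}\lambda_i,
$$
which is the second claim. $\square$

We now decompose a competitor at its first deviation from $\pi_b$. Let $E$ be the set of states with several basic actions. For $s\notin E$, let $a_s$ be the basic action and put $\Delta(s):=\min_{a\ne a_s}\Delta(s,a)$, with $\min\emptyset=\infty$. For $s\in E$, put $\Delta(s):=0$.

A *path* is a sequence $\eta=(s_0,\dots,s_t)$ with $s_0,\dots,s_{t-1}\notin E$. Its probability under $\pi_b$ and a kernel $P$ is
$$
\ell_P(\eta)=\mu(s_0)\prod_{j<t}P(s_{j+1}|s_j,a_{s_j}).
$$
Fix $P\in\mathcal P$ and write $\ell=\ell_{\bar P}$ and $D=|\sqrt{\ell_P}-\sqrt\ell|$. Define
$$
\omega(\eta):=\gamma^t\ell(\eta),\qquad u(\eta):=4MH\Big(\frac{D(\eta)}{\sqrt{\ell(\eta)}}+h\sqrt H\Big),\qquad U:=8MH^2h,
$$
with $u(\eta):=0$ when $\ell(\eta)=0$. Lemma B.1 gives $\sum_\eta\gamma^tD(\eta)^2\le H^2h^2$, and clearly $\sum_\eta\omega(\eta)\le H$. Writing $\eta\to s$ for paths that end at $s$, we obtain
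$$
\sum_\eta\omega(\eta)u(\eta)^2\le U^2,\qquad\sum_{\eta\to s}\omega(\eta)\le Hp_{\max}. \tag{8}
$$

**Lemma B.3 (First deviation).** *Fix $i\in\{0,\dots,I\}$ and $\theta>0$, and let $P$ minimize $V_i^{\pi_b,P}$ over $\mathcal P$. On $\Omega_0$, every $\pi'\in\Pi_{\rm hist}$ satisfies*
$$
R_i(\pi_b)-R_i(\pi')-\theta\,\mathrm{Reg}_b(\pi')\le2MH^3h^2+\sum_sZ_s,
$$
*where*
$$
Z_s:=\sum_{\eta\to s}\omega(\eta)\big(u(\eta)-\theta\Delta(s)\big)_+.
$$

*Proof.* Let $\tau$ be the first time at which $s_t\in E$ or $a_t\ne a_{s_t}$. Under $\pi'$ and any kernel $Q$, the event $\{\tau=t,\ (s_0,\dots,s_t)=\eta\}$ has probability $k(\eta)\ell_Q(\eta)$. Here $k(\eta)\in[0,1]$ is a product of action probabilities of $\pi'$ and does not depend on $Q$.

Conditionally on this event, $\pi'$ acts from time $t$ onward as a history-dependent policy started at $s_t$. This policy also does not depend on $Q$. Let $g_Q(\eta)$ be its value minus the value of $\pi_b$ from $s_t$, for reward $r_i$ and kernel $Q$. Following $\pi'$ before time $\tau$ and $\pi_b$ from time $\tau$ onward is the same as following $\pi_b$ throughout. Hence
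$$
V_i^{\pi',Q}-V_i^{\pi_b,Q}=\sum_\eta\gamma^tk(\eta)\ell_Q(\eta)g_Q(\eta).
$$

We have $|g_P|\le2MH$, and Lemma B.1 gives $|g_P-g_{\bar P}|\le4MH^{3/2}h$. Also $|\ell_P-\ell|\le D^2+2D\sqrt\ell$. Since $V_i^{\pi_b}=V_i^{\pi_b,P}$ and $V_i^{\pi'}\le V_i^{\pi',P}$,
$$
\begin{aligned}
R_i(\pi_b)-R_i(\pi')&\le\big(V_i^{\pi',P}-V_i^{\pi_b,P}\big)-\big(\bar V_i^{\pi'}-\bar V_i^{\pi_b}\big)\\
&=\sum_\eta\gamma^tk\,\big[(\ell_P-\ell)g_P+\ell\,(g_P-g_{\bar P})\big]\\
&\le2MH^3h^2+\sum_\eta k(\eta)\,\omega(\eta)\,u(\eta).
\end{aligned}
$$
On the other hand, Lemma B.2(b) and $\Delta\ge0$ give
$$
\mathrm{Reg}_b(\pi')\ge\mathbb E_{\pi',\bar P}\big[\gamma^\tau\Delta(s_\tau,a_\tau)\mathbf 1_{\tau<\infty}\big]\ge\sum_\eta k(\eta)\,\omega(\eta)\,\Delta(s_t),
$$
with $0\cdot\infty=0$. Subtract $\theta$ times this inequality and use $0\le k\le1$. $\square$

The right-hand side of Lemma B.3 does not involve the competitor. It remains to bound it using the noise. Define the grid
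$$
\mathcal G:=\{b\in d+\epsilon\mathbb Z_{\ge0}^I:\ \|b-d\|_\infty\le\zeta/2\}.
$$

**Lemma B.4 (Main estimate).** *Suppose $\epsilon\le\zeta/36$. With probability at least $1-\delta$, the event $\Omega_0$ occurs and (2) holds for all $b\in\mathcal G$.*

*Proof.* Fix $b\in\mathcal G$ and $i$. Put $\theta=1/(4\Lambda)$ and $\delta'=\delta/(2(I+1)|\mathcal G|)$.

*Conditioning.* Condition on the optimal basis being $B$ and on $\xi_B$. This fixes $\pi_b$, $E$, $W$ and $\lambda$. At every state, $\pi_b$ plays only basic actions. The function $P\mapsto V_i^{\pi_b,P}$ is therefore fixed as well, including for $i=0$. Choose a minimizer $P$. The quantities $\omega$ and $u$ are now deterministic.

For each non-basic pair, we can write $\Delta(s,a)=\sigma(x_{s,a}-\xi(s,a))$, where $x_{s,a}$ is determined by $(B,\xi_B)$. Optimality of $B$ restricts the non-basic coordinates only through the inequalities $\xi(s,a)\le x_{s,a}$. Under our conditioning, these coordinates are thus independent Gaussians truncated from above.

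If some $x_{s,a}<-L_1$, then $\Omega_0$ has conditional probability zero, and there is nothing to prove. Suppose instead that all $x_{s,a}\ge-L_1$. A standard Gaussian truncated above at $x$ has density at most $1$ if $x\ge0$. If $x<0$, the Mills ratio inequality bounds its density by $1+|x|$. A union bound over actions gives
$$
\mathbb P(\Delta(s)\le y)\le A(L_1+1)\,y/\sigma\qquad(s\notin E,\ y\ge0).
$$

*Expectation.* For $u\ge0$ and $s\notin E$,
$$
\mathbb E\big(u-\theta\Delta(s)\big)_+=\int_0^u\mathbb P(\theta\Delta(s)\le y)\,dy\le\frac{A(L_1+1)u^2}{2\theta\sigma}.
$$
Together with (8), this yields
$$
\mathbb E\sum_{s\notin E}Z_s\le\frac{2\Lambda A(L_1+1)U^2}{\sigma}=:\bar Z.
$$

*Concentration.* Put $Z_{\max}:=U\sqrt{Hp_{\max}}$. For any set $T$ of states, Cauchy–Schwarz and (8) give
$$
\sum_{s\in T}Z_s\le\sum_{s\in T}\sum_{\eta\to s}\omega(\eta)u(\eta)\le\sqrt{|T|}\,Z_{\max}.
$$
In particular, each $Z_s\le Z_{\max}$, and $\sum_{s\in E}Z_s\le\sqrt I\,Z_{\max}$.

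The variables $Z_s$ with $s\notin E$ depend on disjoint sets of non-basic coordinates, so they are independent. Using $e^y\le1+2y$ on $[0,1]$, we obtain
$$
\mathbb E\exp\Big(\sum_{s\notin E}Z_s/Z_{\max}\Big)\le\exp(2\bar Z/Z_{\max}).
$$
By Markov's inequality, with conditional probability at least $1-\delta'$,
$$
\sum_sZ_s\le2\bar Z+Z_{\max}\big(\sqrt I+\log(1/\delta')\big).
$$

*Union bound.* Since $h^2\le\epsilon\le\zeta/36$, we have $|\mathcal G|\le(\zeta/\epsilon)^I\le(H/h^2)^I$. Thus $\sqrt I+\log(1/\delta')\le2IL_2$. Substituting $U=8MH^2h$ and comparing with (7) gives
$$
2MH^3h^2+\sum_sZ_s\le\epsilon.
$$
By Lemma B.3, the conditional probability that $\Omega_0$ occurs while (2) fails for this pair $(b,i)$ is at most $\delta'$. Average over $(B,\xi_B)$, sum over $(b,i)$, and add $\mathbb P(\Omega_0^c)\le\delta/2$. $\square$

The main estimate also makes the threshold update an approximate contraction.

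**Lemma B.5.** *On the event of Lemma B.4, all $b,b'\in\mathcal G$ and all $i$ satisfy*
$$
|R_i(\pi_b)-R_i(\pi_{b'})|\le\tfrac12\|b-b'\|_\infty+\epsilon.
$$

*Proof.* Let $\lambda$ and $\lambda'$ be the two multipliers. Nominal feasibility and Lemma B.2(c) give
$$
\begin{aligned}
\mathrm{Reg}_b(\pi_{b'})+\mathrm{Reg}_{b'}(\pi_b)&=\sum_{j\ge1}(\lambda_j-\lambda_j')\big(\bar V_j^{\pi_b}-\bar V_j^{\pi_{b'}}\big)\\
&\le\sum_{j\ge1}(\lambda_j-\lambda_j')(b_j-b_j')\le2\Lambda\|b-b'\|_\infty.
\end{aligned}
$$
Both regrets are non-negative, so each obeys this bound. Apply (2) in both directions. $\square$

### B.3 The Proof of the Main Theorem

Theorem 4.3 is the following statement with $\mathcal E=18\Lambda\epsilon$. Its stated order follows from (7) and $\Lambda\le5MH/\zeta$.

**Theorem B.6.** *With probability at least $1-\delta$, the following hold.*

*(a) $\mathscr D\le18\Lambda\epsilon$.*

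*(b) If $\epsilon\le\zeta/36$, then Algorithm 1 stops after at most $\lceil\log_2(\zeta/\epsilon)\rceil$ rounds and returns a feasible policy. The multiplier $\lambda$ of its last linear program satisfies*
$$
\sup_{\pi'\in\Pi_{\rm hist}}\mathcal L(\pi',\lambda)\le V_0^{\pi_{\rm out}}+17\Lambda\epsilon. \tag{9}
$$

*Proof.* If $\epsilon>\zeta/36$, then on $\Omega_0$ the choice $\lambda=0$ and feasibility of (1) give $\mathscr D\le2MH\le18\Lambda\epsilon$. We now assume $\epsilon\le\zeta/36$ and work on the event of Lemma B.4.

*The iterates stay in the grid.* Equation (7) gives $\epsilon\ge1032H^5h^2/\zeta$, and hence $2H^{3/2}h\le\zeta/4$. By Lemma B.1, $R_i(\pi)\le\zeta/4$ for every policy and every $i\ge1$. Therefore
$$
0\le b_i^{k+1}-d_i\le\zeta/4+9\epsilon\le\zeta/2,
$$
and all iterates belong to $\mathcal G$.

*Termination.* Let $e_k=\|b^{k+1}-b^k\|_\infty$. Lemma B.5 and the two evaluation errors give $e_{k+1}\le e_k/2+3\epsilon$. Since $e_0\le\zeta/2$, we have $e_k\le6\epsilon+2^{-k-1}\zeta$. The algorithm thus stops once $k+1\ge\log_2(\zeta/\epsilon)$, if not earlier.

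*Feasibility.* Let $b=b^k$ be the thresholds of the last program, and let $\pi=\pi_{\rm out}$. Steps 2–4 imply
$$
d_i\le b_i-R_i(\pi)\le d_i+16\epsilon.
$$
Since $\bar V_i^\pi\ge b_i$, we obtain $V_i^\pi\ge d_i$ for all $i\ge1$.

*Optimality.* If $i\ge1$ and $\lambda_i>0$, then $\bar V_i^\pi=b_i$, so $V_i^\pi\le d_i+16\epsilon$. Hence
$$
\mathcal L(\pi,\lambda)\le V_0^\pi+16\Lambda\epsilon.
$$
For any $\pi'\in\Pi_{\rm hist}$, estimate (2) and $\sum_{i=0}^I\lambda_i\le\Lambda$ give
$$
\mathcal L(\pi',\lambda)-\mathcal L(\pi,\lambda)=-\mathrm{Reg}_b(\pi')+\sum_{i=0}^I\lambda_i\big(R_i(\pi)-R_i(\pi')\big)\le-\tfrac34\mathrm{Reg}_b(\pi')+\Lambda\epsilon\le\Lambda\epsilon.
$$
Adding the last two displays proves (9).

Because $\pi_{\rm out}$ is feasible and stationary, $V_0^{\pi_{\rm out}}\le V^*$, so (9) implies (a). Finally, every feasible $\pi'\in\Pi_{\rm hist}$ has $V_0^{\pi'}\le\mathcal L(\pi',\lambda)$, so (9) also gives the comparison in Theorem 4.3(b). $\square$
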